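# The Mean Doppler Curve of a Spacecraft Cluster Determines Its Orbits at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A ground station listening to a cluster of spacecraft records Doppler shifts without knowing which spacecraft produced them. We ask what survives if only their average at each time is kept. For eccentric Keplerian orbits and one station off the equator and the poles, we prove that this mean curve, on any time interval, determines the number of spacecraft, every orbit, and each spacecraft's share of the transmissions. For clusters of at most $k$ spacecraft, the inverse map is Hölder continuous in Wasserstein distance with the sharp exponent $1/(2k-1)$, with no separation assumption. Consequently, a kernel embedding that is linear in the Doppler shift estimates the cluster at rate $n^{-1/(4k-2)}$, without labels, a noise model or oscillator calibration. No estimator has a better rate, even one that uses the full likelihood under known Gaussian noise.

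## 1 Introduction

Small satellites are often released in groups, and at first their beacons cannot be told apart. Sharma and Cutler (2018) treat the resulting measurements as a sample from a mixture, embed the mixture in a Hilbert space, and learn the map from embeddings to orbits. Their theory assumes observability and yields a continuous inverse, with no modulus of continuity. They use universal kernels, which retain the whole distribution, and for clusters they classify the measurements before regressing.

How much of the distribution is needed? The average Doppler shift would seem to describe the centre of the cluster and little else. In a mixture of linear regressions, the mean curve reveals only the average coefficient. Even the exact mean position of two satellites, known for all time, does not determine their orbits (Section 6). We show that the mean Doppler curve does determine them, and that discarding everything else costs nothing in the rate of estimation.

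Doppler orbit determination goes back to Guier and Weiffenbach (1958). More recently, Mancini, Leykin and Christian (2023) recover a state, up to finitely many candidates, from simultaneous measurements at six or seven receivers. These works concern one transmitter. We know of no uniqueness or stability theorem for an average of Doppler curves.

In mixture estimation, Heinrich and Kahn (2018) found the minimax rate $n^{-1/(4k-2)}$ and its local refinements. Wei, Mukherjee and Nguyen (2023) treat general minimum distance estimators, including kernel discrepancies, and Do, Do and Nguyen (2022) study mixtures of regressions through their conditional distributions. This theory rests on *strong identifiability*, the linear independence of parameter derivatives up to a given order. For uniform rates, that order grows with $k$. Where the condition fails, rates are often slower (Ho and Nguyen, 2019). It fails at high order for Doppler curves (Proposition 8), so we need a different argument.

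Our contributions are:

1. Doppler curves of distinct eccentric orbits are linearly independent on every interval, even modulo polynomials.
2. The mean curve satisfies a sharp inverse inequality that remains valid as orbits merge or weights vanish.
3. An estimator based on this curve attains the global and local minimax rates of the full Gaussian experiment.

Sections 2 and 3 give the tools and the model. Section 4 proves the inverse inequality, and Section 5 derives the rates. Section 6 discusses the hypotheses, and Section 7 concludes. Three longer proofs are in the appendix.

## 2 Background

**Notation.** We write $e$ for eccentricity and $\mathrm e$ for the base of the exponential. For a real signed measure $\nu$,
$$\|\nu\|_{BL}=\sup\Big\{\int\varphi\,d\nu:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$
On probability measures over a fixed compact set, this distance is equivalent to the Wasserstein distance $W_1$. A measure has **type $(N,m,\Delta)$** if it has total variation at most 1, is supported on at most $N$ points, and has at most $m$ atoms in each open ball of radius $\Delta$. The last condition is empty when $m=N$. Constants $c,C>0$ may change from line to line, but never depend on the particular measure or the sample size.

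### 2.1 Techniques from Analysis

**Curve selection.** Globally subanalytic sets include semialgebraic sets and graphs of analytic functions restricted to compact semialgebraic sets. They are closed under products, Boolean operations and projections. If $X$ is such a set and $x_0\in\overline X$, there is a real-analytic arc $x(s)$ with $x(0)=x_0$ and $x(s)\in X$ for small $s>0$ (Hironaka, 1973; van den Dries and Miller, 1996).

**Hörmander's estimate.** On a disc $U$, for each $\tau>0$, the operator $\partial/\partial\bar z$ has a linear right inverse on $L^2(U,\mathrm e^{-\tau|z|^2})$ of norm at most $2\tau^{-1/2}$ (Hörmander, 1990, §4.4).

## 3 Problem Setup

The station moves on the circle of latitude
$$s(\theta)=(b\cos\theta,\ b\sin\theta,\ h),\qquad b^2+h^2=R^2,$$
and is at $s(\omega t)$ at time $t$. An orbit is specified by its initial position and velocity $\gamma\in\mathbb R^6$. Let $\mathcal O$ be the open set of Keplerian orbits with $0<e<1$ and perigee distance $a(1-e)>R$. On $\mathcal O$,
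$$r(\gamma,t)=a(\cos E-e)P+a\sqrt{1-e^2}\,\sin E\;Q,\qquad E-e\sin E=M=\lambda t+M_0. \tag{1}$$
Here $P,Q$ are orthonormal, $\lambda$ is a fixed positive multiple of $a^{-3/2}$, and $|r|=a(1-e\cos E)$. All these elements are locally analytic in $\gamma$. Define the range and the Doppler curve by
$$\rho(\gamma,t,\theta)=|r(\gamma,t)-s(\theta)|,\qquad D(\gamma,t)=\frac{d}{dt}\rho(\gamma,t,\omega t).$$

We assume:

- **A I.** $b>0$, $h\ne0$ and $\omega>0$.
- **A II.** The orbits lie in a compact set $\mathcal J\subset\mathcal O$.
- **A III.** Observations are made on a compact interval $\mathcal T$ of positive length.

A *cluster* is a probability measure $G=\sum_jp_j\delta_{\gamma_j}$ on $\mathcal J$, where $p_j$ is the unknown share of transmissions sent by spacecraft $j$. Let $\mathcal G_k$ be the set of clusters with at most $k$ atoms. For any signed measure $\nu$, put
$$D_\nu(t)=\int D(\gamma,t)\,d\nu(\gamma).$$

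Oscillator offsets and drifts add an unknown element of $\mathcal P$, the space of polynomials of degree at most a fixed $d\ge0$. The problem is to recover $G$ from $D_G|_{\mathcal T}$ modulo $\mathcal P$. We measure curves with any continuous seminorm $\|\cdot\|_*$ on $C(\mathcal T)$ whose null space is $\mathcal P$, for example the $L^2$ distance to $\mathcal P$.

**Remark.**

- In applications, $\mathcal T$ is part of a pass during which the whole cluster is visible.
- The ranges of orbital elements used as priors for GRIFEX and MCubed-2 by Sharma and Cutler satisfy A II. Their Ann Arbor station satisfies A I.

## 4 Orbit Determination from the Mean Curve

### 4.1 Framework

We first describe the range from all stations on the circle at once. Put
$$w=r_1+ir_2,\quad A=|r|^2+R^2-2hr_3,\quad B=\sqrt{A^2-4b^2|w|^2},\quad x(\gamma,t)=\frac{2bw}{A+B}.$$
Since
$$\rho^2=A-b(w\mathrm e^{-i\theta}+\bar w\mathrm e^{i\theta})>0$$
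for all real $\theta$, we have $B>0$ and $|x|<1$. Direct calculation gives
$$\frac{x}{1+|x|^2}=\frac{bw}{A},\qquad \rho=B^{1/2}K(x,\theta),\qquad K(x,\theta)=\frac{(1-x\mathrm e^{-i\theta})^{1/2}(1-\bar x\mathrm e^{i\theta})^{1/2}}{(1-|x|^2)^{1/2}}. \tag{2}$$
With principal square roots, this extends $\rho$ holomorphically to $|\operatorname{Im}\theta|<\log(1/|x|)$.

Differentiating Kepler's equation in $\gamma$ gives
$$\partial E=\frac{t\,\partial\lambda+\partial M_0+\sin E\;\partial e}{1-e\cos E}. \tag{3}$$
By induction, for every multi-index $\alpha$,
$$\partial_\gamma^\alpha\rho=\frac{\Phi_\alpha(t,\mathrm e^{iE},\mathrm e^{i\theta})}{\rho^{2|\alpha|-1}(1-e\cos E)^{2|\alpha|}}. \tag{4}$$
Here $\Phi_\alpha$ is a polynomial in its first argument and a Laurent polynomial in the others. Its exponents are $O(|\alpha|)$ and its coefficients depend only on $\gamma$.

A **point functional** $\Lambda$ is a finite real linear combination of partial derivatives in $\gamma$, of any orders, evaluated at points of $\mathcal O$.

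### 4.2 Mathematical Analysis

**Theorem 1.** *Assume A I–A III, and fix $N\ge m\ge2$ and $\Delta>0$. There is $C$ such that every measure $\nu$ on $\mathcal J$ of type $(N,m,\Delta)$ satisfies*
$$\|\nu\|_{BL}^{\,m-1}\le C\,\|D_\nu\|_*. \tag{5}$$
*In particular, the curves $D(\gamma,\cdot)$, $\gamma\in\mathcal O$, are linearly independent on $\mathcal T$ modulo polynomials, and*
$$W_1(G,G')^{2k-1}\le C_k\,\|D_G-D_{G'}\|_*\qquad(G,G'\in\mathcal G_k). \tag{6}$$
*If $\mathcal J$ has an interior point, neither exponent can be lowered.*

The proof has four steps.

1. A linear relation at one station forces the same relation at every station of that latitude (Proposition 3).
2. Curve selection turns this implication into an inequality (Lemma 4).
3. At a suitable time, the map $x$ places the atoms in the unit disc with bounded distortion (Lemma 5).
4. The resulting problem in the disc has the required stability (Proposition 6).

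We begin with the behaviour of Kepler's equation in complex time.

**Lemma 2.** *(a) If the real time $t_0$ is not a perigee time, then $E$ continues holomorphically along the ray $t_0+iy$, $y\ge0$.*

*(b) Let $E_1,\dots,E_L$ be the eccentric anomalies of orbits in $\mathcal O$. Let the finitely many functions $g_j(t)$ be polynomials in $t$ and $\mathrm e^{\pm iE_1(t)},\dots,\mathrm e^{\pm iE_L(t)}$. If $\sum_jg_j(t)\mathrm e^{ij\omega t}=0$ on an interval, then every $g_j$ vanishes identically.*

See Appendix A for the proof. Part (b) is in the spirit of the transcendence theorem of Ax (1971), but follows from a direct comparison of growth rates.

**Proposition 3.** *If $\Lambda$ is a point functional and $\Lambda\rho(\cdot,t,\omega t)$ is a polynomial on $\mathcal T$, then $\Lambda\rho(\cdot,t,\theta)=0$ for all real $t$ and $\theta$.*

*Proof.* Let $\Lambda$ be supported at $\gamma_1,\dots,\gamma_L$. Call the polynomial $\beta$, and set
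$$H(t,\theta)=\Lambda\rho(\cdot,t,\theta)-\beta(t).$$
The complex-valued analytic functions on $\mathbb R^2$ form an integral domain. Let $\mathcal R$ be the subalgebra generated by $t$, $\mathrm e^{\pm i\theta}$ and the $\mathrm e^{\pm iE_l(t)}$. Each $\rho(\gamma_l,\cdot,\cdot)^2$ lies in $\mathcal R$, so by (4), $H$ is algebraic over its fraction field.

If $H\not\equiv0$, it therefore satisfies a polynomial equation over $\mathcal R$ with a nonzero constant coefficient $g(t,\theta)$. Since $H(t,\omega t)=0$ on $\mathcal T$, also $g(t,\omega t)=0$ there. Lemma 2(b) gives $g\equiv0$, a contradiction. Hence $\Lambda\rho(\cdot,t,\theta)=\beta(t)$ for all $t,\theta$.

To see that $\beta=0$, fix $t$ with $w(\gamma_l,t)\ne0$ for every $l$. This excludes only isolated times. Continue the identity in $v=\mathrm e^{i\theta}$ towards $0$, along a radius avoiding the points $x(\gamma_l,t)$, and then once around a small circle about $0$. Each $\rho(\gamma_l,t,\cdot)^2$ has a simple pole at $v=0$, so every term (4) changes sign. Thus $\beta(t)=-\beta(t)$. ∎

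The next lemma is a version of the Bernstein inequalities known for analytic families (compare Françoise and Yomdin, 1997).

**Lemma 4.** *Let $\mathcal J\subset\mathcal O$ and $\mathcal Y$ be compact semialgebraic sets. Let $f$ and $g$ be complex-valued real-analytic functions near $\mathcal J\times\mathcal T$ and $\mathcal J\times\mathcal Y$, respectively. Suppose that, for every point functional supported in $\mathcal J$, $\Lambda f=0$ on $\mathcal T$ implies $\Lambda g=0$ on $\mathcal Y$. Then for each $N$ there is $C$ such that*
$$\sup_{\mathcal Y}\Big|\int g\,d\nu\Big|\le C\sup_{\mathcal T}\Big|\int f\,d\nu\Big|$$
*for all signed measures $\nu$ supported on at most $N$ points of $\mathcal J$.*

*Proof.* By homogeneity, take $\nu=\sum_{j\le N}c_j\delta_{\gamma_j}$ with $|c_j|\le1$. The set of $((c_j),(\gamma_j),\varepsilon)$ with $0<\varepsilon\le1$ and
$$\sup_{\mathcal T}\Big|\int f\,d\nu\Big|<\varepsilon\sup_{\mathcal Y}\Big|\int g\,d\nu\Big|$$
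is bounded and globally subanalytic. If the claim fails, its closure meets $\{\varepsilon=0\}$. Curve selection gives an analytic arc $(\nu_s,\varepsilon(s))$ that lies in this set for small $s>0$ and has $\varepsilon(0)=0$.

Taylor expansion gives uniformly convergent series
$$\int f\,d\nu_s=\sum_{p\ge0}s^p\Lambda_pf,\qquad\int g\,d\nu_s=\sum_{p\ge0}s^p\Lambda_pg,$$
with the same point functionals $\Lambda_p$, supported at the points $\gamma_j(0)$. The second series is not identically zero on $\mathcal Y$. Let $p$ be its first nonzero order. The first series is then $o(s^p)$ on $\mathcal T$, so $\Lambda_pf=0$ there, although $\Lambda_pg\ne0$. This contradicts the hypothesis. ∎

**Lemma 5.** *For each $N$ there is $c>0$ with the following property. For any $\gamma_1,\dots,\gamma_N\in\mathcal J$, some $t\in\mathcal T$ satisfies*
$$|x(\gamma_j,t)-x(\gamma_l,t)|\ge c\,|\gamma_j-\gamma_l|\qquad\text{for all }j,l.$$

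See Appendix B for the proof.

**Proposition 6.** *Fix $0<\sigma_0<\sigma_1<1$, $N\ge m\ge2$ and $\Delta>0$. Every measure $\nu$ of type $(N,m,\Delta)$ on $\{|x|\le\sigma_0\}$ satisfies*
$$\|\nu\|_{BL}^{\,m-1}\le C\eta,\qquad\text{where }\ \eta=\sup_{|\operatorname{Im}\theta|\le\log(1/\sigma_1)}\Big|\int K(x,\theta)\,d\nu(x)\Big|.$$

See Appendix C for the proof. It tests $\nu$ against solutions of an elliptic equation with prescribed values at the atoms. This idea comes from inverse point source problems (Ren and Zhong, 2019), and Qiu and Yu (2025) combine it with transport duality. Here we need the exact exponent, uniformly as atoms collide.

*Proof of Theorem 1.* To prove (5), we may enlarge $\mathcal J$ to a finite union of closed balls in $\mathcal O$. Let $\Pi$ be the $L^2(\mathcal T)$ projection onto $\mathcal P$. Put $f(\gamma,\cdot)=(1-\Pi)D(\gamma,\cdot)$ and $F_\nu=\int f\,d\nu$. The function $f$ is analytic in $(\gamma,t)$.

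Lemma 4 with $g=\partial_tf$ gives $\|F_\nu'\|_\infty\le C\|F_\nu\|_\infty$. The nonzero $F_\nu$, normalised in supremum norm, therefore have compact closure in $C(\mathcal T)$. Every element of this closure is nonzero and orthogonal to $\mathcal P$, so $\|\cdot\|_*$ has a positive minimum on it. Hence
$$\|F_\nu\|_\infty\le C\|D_\nu\|_*.$$

Let $\sigma_0=\max_{\mathcal J\times\mathcal T}|x|$ and fix $\sigma_1\in(\sigma_0,1)$. Apply Lemma 4 again, now with $g=\rho$ and
$$\mathcal Y=\mathcal T\times\{0\le\operatorname{Re}\theta\le2\pi,\ |\operatorname{Im}\theta|\le\log(1/\sigma_1)\}.$$
If $\Lambda f=0$ on $\mathcal T$, then $\Lambda\rho(\cdot,t,\omega t)$ is a polynomial. Proposition 3 and continuation in $\theta$ give $\Lambda\rho=0$ on $\mathcal Y$, so the hypothesis holds. We obtain
$$\sup_{\mathcal Y}\Big|\int\rho\,d\nu\Big|\le C\|D_\nu\|_*. \tag{7}$$

For $\nu=\sum_jc_j\delta_{\gamma_j}$, choose $t$ by Lemma 5 and set
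$$x_j=x(\gamma_j,t),\qquad\tilde\nu=\sum_jc_jB(\gamma_j,t)^{1/2}\delta_{x_j}.$$
A fixed multiple of $\tilde\nu$ has type $(N,m,c\Delta/2)$. By (2), (7) and Proposition 6, $\|\tilde\nu\|_{BL}^{m-1}\le C\|D_\nu\|_*$.

If $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$, then $x_j\mapsto\varphi(\gamma_j)B(\gamma_j,t)^{-1/2}$ is uniformly bounded and Lipschitz, by Lemma 5. It extends to the plane with the same bounds. Thus $\|\nu\|_{BL}\le C\|\tilde\nu\|_{BL}$, which proves (5). Linear independence follows because $\mathcal J$, $N$ and $d$ are arbitrary. For (6), take $\nu=(G-G')/2$ and $m=N=2k$.

For sharpness, take an interior point $\gamma_0$, a unit vector $\xi$, an integer $q\ge1$, and
$$\nu_{q,\varepsilon}=2^{-q}\sum_{j=0}^q(-1)^j\binom qj\delta_{\gamma_0+j\varepsilon\xi}. \tag{8}$$
Testing against the distance to the atoms of odd index, truncated at 1, gives $\|\nu_{q,\varepsilon}\|_{BL}\ge\varepsilon/2$ for small $\varepsilon$. The curve $D_{\nu_{q,\varepsilon}}$ is a $q$th finite difference, so it is $O(\varepsilon^q)$. Take $q=m-1$ for (5). For (6), take $q=2k-1$, and let $G,G'$ be the positive and negative parts of $2\nu_{q,\varepsilon}$. ∎

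## 5 Learning Theory

**Preliminaries.** We observe $n$ independent copies of $(T,Y)$, where
$$Y=D(\Gamma,T)+\zeta$$
and the orbit $\Gamma\sim G\in\mathcal G_k$ is hidden. In addition to A I–A III, assume:

- **L I.** $T$ is independent of $\Gamma$ and has a known law $P_T$ with support $\mathcal T$.
- **L II.** $\mathbb E\zeta^2\le\varsigma^2$ for a fixed $\varsigma>0$, and $\mathbb E[\zeta\mid T]=\beta(T)$ for some unknown $\beta\in\mathcal P$.
- **L III.** $\kappa$ is a continuous kernel on $\mathcal T$ whose reproducing kernel Hilbert space $\mathcal H$ is dense in $C(\mathcal T)$.

The error may otherwise depend arbitrarily on the spacecraft and the time. In particular, each transmitter may have its own offset and drift.

The kernel $\kappa(t,t')\,yy'$ is linear in the measurement. Its empirical mean embedding and the expectation of that embedding are
$$\hat\mu=\frac1n\sum_{j=1}^nY_j\,\kappa(\cdot,T_j),\qquad\mathbb E\hat\mu=S(D_G+\beta),\qquad\text{where }SF=\int\kappa(\cdot,t)F(t)\,dP_T(t).$$
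Let $\hat G$ be a measurable minimiser of
$$G'\mapsto\min_{\beta'\in\mathcal P}\|\hat\mu-S(D_{G'}+\beta')\|_{\mathcal H}$$
over the compact set $\mathcal G_k$.

**Theorem 7.** *Under these assumptions, the following hold.*

*(i) Uniformly over $G\in\mathcal G_k$ and the error laws in L II,*
$$\mathbb E\,W_1(\hat G,G)\le Cn^{-1/(4k-2)}.$$

*(ii) Let $G_0\in\mathcal G_k$ have exactly $k_0$ atoms. There is $\varepsilon_0>0$ such that, uniformly over these error laws and over $G\in\mathcal G_k$ with $W_1(G,G_0)\le\varepsilon_0$,*
$$\mathbb E\,W_1(\hat G,G)\le Cn^{-1/(4(k-k_0)+2)}.$$

*(iii) Suppose an atom of $G_0$ is interior to $\mathcal J$, and $\zeta$ is known to be independent $\mathcal N(0,\varsigma^2)$ noise. On each neighbourhood of $G_0$ in $\mathcal G_k$, every estimator has worst-case expected $W_1$ error at least $cn^{-1/(4(k-k_0)+2)}$.*

Taking $k_0=1$ in (iii) shows that (i) is optimal. Taking $k_0=k$ in (ii) gives the rate $n^{-1/2}$ near every cluster of $k$ distinct orbits.

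*Proof.* The operator $S$ is injective on $C(\mathcal T)$, because $\mathcal H$ is dense and $P_T$ has full support. Theorem 1 therefore applies to $\|F\|_*=\min_{\beta\in\mathcal P}\|S(F-\beta)\|_{\mathcal H}$. With $X_n=\|\hat\mu-\mathbb E\hat\mu\|_{\mathcal H}$, minimality and independence give
$$\|D_{\hat G}-D_G\|_*\le2X_n,\qquad\mathbb EX_n^2\le\frac{\sup_t\kappa(t,t)\,\mathbb EY^2}{n}\le\frac Cn.$$
Part (i) follows from (6) and Jensen's inequality.

For (ii), assume $k_0\ge2$, and let $4\Delta$ be the least distance between atoms of $G_0$. Choose $\varepsilon_0$ so that each cluster within $2\varepsilon_0$ of $G_0$ has an atom within $\Delta$ of every atom of $G_0$. Such a cluster has at most $k-k_0+1$ atoms in any open ball of radius $\Delta$. Put $q=2(k-k_0)+1$. On the event $W_1(\hat G,G)\le\varepsilon_0$, inequality (5) with $m=q+1$ gives $W_1(\hat G,G)\le CX_n^{1/q}$. By (6), the complementary event forces $X_n\ge c$, so it has probability $O(1/n)$. This proves (ii).

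Part (iii) is the usual moment matching argument, as in Heinrich and Kahn (2018). Let the interior atom $\gamma_0$ have mass $p_0$. Form $G^\pm$ by replacing it with the positive or negative part of $2p_0\nu_{q,\varepsilon}$ from (8). For small $\varepsilon$, both lie in the given neighbourhood in $\mathcal G_k$, and $W_1(G^+,G^-)\ge p_0\varepsilon$.

Let $\phi$ be the noise density and $p^\pm(y\mid t)$ the two conditional densities. Their difference is a $q$th finite difference, and $D$ and its derivatives are bounded near $\{\gamma_0\}\times\mathcal T$. Hence
$$|p^+-p^-|\le C\varepsilon^q\mathrm e^{C|y|}\phi(y),\qquad p^-\ge c\,\mathrm e^{-C|y|}\phi(y).$$
The $\chi^2$ divergence for one observation is thus $O(\varepsilon^{2q})$. With $\varepsilon=c'n^{-1/(2q)}$ and $c'$ small, the two sample laws are within total variation $1/2$. Le Cam's two-point bound gives (iii). ∎

## 6 Examples and Discussion

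**Mean position is not enough.** Let $O_\alpha$ be the rotation by $\alpha$ about the polar axis. It is an affine function of $(\cos\alpha,\sin\alpha)$. For nearby angles $\alpha_1<\alpha_2<\alpha_3<\alpha_4$, the chord from the first to the third crosses the chord from the second to the fourth. So for some $p,p'\in(0,1)$,
$$pO_{\alpha_1}+(1-p)O_{\alpha_3}=p'O_{\alpha_2}+(1-p')O_{\alpha_4}.$$
Applying these rotations to one orbit gives two different clusters with the same mean position, mean velocity and mean *squared* range at all times. Their mean Doppler curves differ by Theorem 1. The square root in the range is essential.

**The standard sufficient condition fails.** Although the Doppler curves are linearly independent, their parameter derivatives are not.

**Proposition 8.** *At every $\gamma\in\mathcal O$, the curves $\partial_\gamma^\alpha D(\gamma,\cdot)$ with $|\alpha|\le p$ are linearly dependent for all large $p$.*

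*Proof.* Put the functions (4) with $|\alpha|\le p$ over the common denominator $\rho^{2p-1}(1-e\cos E)^{2p}$. The numerators involve three variables with exponents $O(p)$, so they span a space of dimension $O(p^3)$. There are $\binom{p+6}{6}$ of them, so for large $p$ they satisfy a linear relation. Set $\theta=\omega t$ and differentiate in $t$. ∎

**The geometric assumptions cannot be dropped.** An equatorial station cannot distinguish an orbit from its reflection in the equatorial plane. A station that does not move cannot detect a rotation about its own position vector. Circular orbits cannot all be admitted, since every geostationary orbit has $D\equiv0$.

## 7 Conclusions and Future Work

For eccentric Keplerian clusters, averaging the Doppler measurements preserves both identifiability and the minimax rate. Neither a classifier nor a kernel that is universal in the Doppler variable is needed to reach that rate.

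These results concern exponents. The constants come from compactness and curve selection and may be very large for short arcs, so the full distribution may still help at practical sample sizes. Computing $\hat G$ is a nonconvex problem, and our model omits perturbations and light time. Effective constants, an extension to oblateness, and the sharp exponent for known equal weights remain open.

## Appendix

### A Proof for Lemma 2

(a) The values $M(t_0)$ and $E(t_0)$ lie in the same interval $(2\pi j,2\pi(j+1))$. Continue $E$ along the ray by solving
$$\frac{dE}{dy}=\frac{i\lambda}{1-e\cos E}.$$
On the lines $\operatorname{Re}E\in2\pi\mathbb Z$ we have $\operatorname{Re}(E-e\sin E)=\operatorname{Re}E$. Since $\operatorname{Re}M$ is constant on the ray, $E$ stays strictly between two consecutive such lines. All zeros of $1-e\cos E$ lie on these lines.

In the closed strip, $|E-e\sin E|\to\infty$ as $|\operatorname{Im}E|\to\infty$. The preimage in this strip of a compact piece of the ray is therefore compact, and it contains no zero of $1-e\cos E$. So the solution exists for all $y\ge0$.

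(b) Choose $t_0$ that is a perigee time for none of the orbits, and continue the identity along $t=t_0+iy$. Consider one anomaly $E$. Its real part is bounded and $|M|\to\infty$, so $|\operatorname{Im}E|\to\infty$. Let $\epsilon=\pm1$ be the eventual sign of $\operatorname{Im}E$, and put $u=\mathrm e^{-i\epsilon E}$ and $\log u=-i\epsilon E$. Then $|u|\to\infty$, $|\log u|=o(|u|)$, and Kepler's equation reads
$$\frac e2\Big(u-\frac1u\Big)-\log u=-\epsilon\lambda y+i\epsilon M(t_0).$$
Thus $v=u/y$ tends to $v_0=-2\epsilon\lambda/e\ne0$. With $s_1=1/y$ and $s_2=(\log y)/y$, for large $y$ we have
$$\frac e2\Big(v-\frac{s_1^2}{v}\Big)-s_2-s_1\log v=-\epsilon\lambda+i\epsilon M(t_0)s_1,$$
where $\log$ is a fixed branch near $v_0$. By the implicit function theorem, $v$ and $1/v$ are convergent power series in $(s_1,s_2)$.

It follows that $g_j(t_0+iy)=y^{d_j}\Psi_j(s_1,s_2)$ for large $y$, with $d_j$ an integer and $\Psi_j$ a convergent power series. Suppose $\Psi_j\ne0$ has lowest homogeneous degree $p$. That part equals $y^{-p}$ times a nonzero polynomial in $\log y$, and the remainder is $O((\log y/y)^{p+1})$. Hence $|g_j|$ is eventually bounded above and below by powers of $y$.

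Since $|\mathrm e^{ij\omega t}|=\mathrm e^{-j\omega y}$, the nonzero term of least index would dominate the sum, which is impossible. So every $\Psi_j$ is zero, and every $g_j$ vanishes by analytic continuation. ∎

### B Proof for Lemma 5

We show that $\gamma\mapsto x(\gamma,\cdot)|_{\mathcal T}$ is injective and has injective differential, and then use compactness. By (2), $x$ determines $r_1/A$ and $r_2/A$. By analyticity, identities on $\mathcal T$ hold on all of $\mathbb R$.

**Two observations.** The first uses the classical complex singularity of Kepler's equation (see Wintner, 1941). Regard $r$ and $A$ as trigonometric polynomials in $E$. Let $E_*=iu_*$, where $u_*>0$ and $\cosh u_*=1/e$. At $E_*$, equation (1) gives
$$r=\frac{a(1-e^2)}{e}(P+iQ),\qquad\partial_Er=c_*r,\qquad c_*=\frac{-i}{\sqrt{1-e^2}},$$
and $a^2(1-e\cos E)^2$ has a double zero. Choose $j\in\{1,2\}$ with $r_j(E_*)\ne0$, which is possible because $P$ and $Q$ are not both vertical. Then $A/r_j$ is holomorphic near $E_*$, and
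$$\partial_E(A/r_j)\big|_{E_*}=-c_*R^2/r_j(E_*)\ne0. \tag{9}$$

Second, let $v=Lr$ for a constant real matrix $L$. We claim that
$$Av_l=-2h\,v_3r_l\quad(l=1,2)\qquad\Longrightarrow\qquad v\equiv0. \tag{10}$$
Indeed, $A$ has trigonometric degree exactly 2, and a nonzero $v_l$ has degree exactly 1. The right side has degree at most 2, so $v_1=v_2=0$. Then $h\ne0$ gives $v_3=0$.

**Injectivity.** Suppose $x(\gamma,\cdot)=x(\tilde\gamma,\cdot)$, and mark quantities belonging to $\tilde\gamma$ with a tilde. Let $t_0$ be a perigee time of $\gamma$, and normalise $E(t_0)=0$. Along $t=t_0+iy$ we have $E=iu$ with $u-e\sinh u=\lambda y$. This continuation is holomorphic for
$$0\le y<y_*=(u_*-\tanh u_*)/\lambda.$$
As $y\uparrow y_*$, we have $E\to E_*$ and $|dE/dt|\to\infty$. By (9), $A/r_j$ stays bounded while its time derivative does not. So it has no meromorphic continuation through $t_0+iy_*$.

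Since $\tilde A/\tilde r_j=A/r_j$, the function $\tilde E$ cannot continue holomorphically along the closed segment from $t_0$ to $t_0+iy_*$. By Lemma 2(a), $t_0$ is a perigee time of $\tilde\gamma$, and then $\tilde y_*\le y_*$. By symmetry, the two orbits have the same perigee times and the same $y_*$. They therefore share $\lambda$ and $a$. They also share $e$, since $u-\tanh u$ is strictly increasing.

Thus $\tilde r$ is a fixed rotation of $r$. Put $v=r-\tilde r$, so that $A-\tilde A=-2hv_3$. The equations $r_l/A=\tilde r_l/\tilde A$ become the hypothesis of (10). Hence $\gamma=\tilde\gamma$.

**Injectivity of the differential.** Let $\partial$ denote differentiation in a direction $\xi\in\mathbb R^6$ at fixed $t$, and suppose $\partial x\equiv0$. Then $\partial(r_l/A)=0$ for $l=1,2$. The function $r_j/A$ is periodic in $M$, and nonconstant by (9). Its variation is a bounded function of $t$ plus $t\,(\partial\lambda)\,\partial_M(r_j/A)$. So $\partial\lambda=0$, and hence $\partial a=0$.

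By (3), the identity $\partial(A/r_j)=0$ is now meromorphic in $E$. Near $E_*$ it has the form
$$\text{(holomorphic)}+\partial_E(A/r_j)\,\frac{\partial M_0+\sin E\;\partial e}{1-e\cos E}=0.$$
By (9), $\partial M_0+i\sinh u_*\;\partial e=0$. Both variations are real, so both vanish.

Only $P$ and $Q$ now vary. Therefore $v=\partial r$ is a constant linear image of $r$, and $\partial A=-2hv_3$. By (10), $\partial r\equiv0$, so $\xi=0$.

**Compactness.** Consider the functions
$$\frac{x(\gamma,\cdot)-x(\tilde\gamma,\cdot)}{|\gamma-\tilde\gamma|},\qquad\gamma\ne\tilde\gamma\in\mathcal J.$$
Every sequence of them has a subsequence converging uniformly on $\mathcal T$ to another such quotient or to a derivative in a unit direction. Their closure is thus a compact set of analytic functions, none identically zero.

A product of at most $\binom N2$ of these functions is not identically zero. By compactness, its supremum is at least a fixed $c_1>0$. Every factor is bounded by a fixed $C_1\ge1$. At a time when the product has maximal modulus, every factor therefore has modulus at least $c_1C_1^{-N^2}$. ∎

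### C Proof for Proposition 6

Fix $\sigma_1<\sigma_2<\sigma_3<1$ and let $U=\{|z|<\sigma_3\}$. For real $\theta$, the function $K(\cdot,\theta)^{-2}$ is the Poisson kernel. It is harmonic, and its gradient has length $2K^{-2}/(1-|z|^2)$. It follows that $K(\cdot,\theta)$ solves
$$\nabla^2\psi=\frac{3\psi}{(1-|z|^2)^2}. \tag{11}$$

**Step 1: every solution of (11) on $U$ satisfies**
$$\Big|\int\psi\,d\nu\Big|\le C\eta\,\|\psi\|_{L^1(U)}. \tag{12}$$

Write $(1-y)^{1/2}=\sum_j\beta_jy^j$. For $j\ge1$ the coefficients are negative and decreasing in modulus, with $|\beta_j|\asymp j^{-3/2}$. Let
$$K_j(z)=\frac1{2\pi}\int_0^{2\pi}K(z,\theta)\mathrm e^{ij\theta}\,d\theta.$$
These functions solve (11), and $K_{-j}=\overline{K_j}$. For $j\ge0$,
$$K_j(z)=\frac{z^j}{\sqrt{1-|z|^2}}\sum_{l\ge0}\beta_{j+l}\beta_l|z|^{2l}.$$
For $j=0$ the sum is at least 1. For $j\ge1$ its modulus is at least
$$|\beta_j|\Big(1-\sum_{l\ge1}|\beta_l||z|^{2l}\Big)=|\beta_j|\sqrt{1-|z|^2}.$$
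Thus $|K_j(z)|\ge|\beta_{|j|}|\,|z|^{|j|}$ for all $j$.

The $j$th angular Fourier mode of $\psi$ solves a radial differential equation whose solutions bounded at $0$ form a one-dimensional space. Hence $\psi=\sum_j\alpha_jK_j$ for some constants $\alpha_j$. On some circle of radius between $\sigma_2$ and $\sigma_3$, the mean of $|\psi|$ is at most $C\|\psi\|_{L^1(U)}$. Computing the Fourier coefficients there gives
$$|\alpha_j|\le C(1+|j|)^{3/2}\sigma_2^{-|j|}\|\psi\|_{L^1(U)}.$$
Shifting the contour in $\theta$ gives $|\int K_j\,d\nu|\le\eta\,\sigma_1^{|j|}$. Summing over $j$ proves (12).

**Step 2: interpolation by solutions.** We combine the reduction to generalised analytic functions (Vekua, 1962) with the standard $\bar\partial$ correction method.

Let $f=K(\cdot,0)>0$ and $V=f_{\bar z}/f$. A continuous solution of $W_{\bar z}=V\overline W$ is smooth by elliptic regularity. It satisfies
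$$W_{z\bar z}=V_z\overline W+|V|^2W.$$
Since $V_z=(\log f)_{z\bar z}$ is real and $V_z+|V|^2=f_{z\bar z}/f$, the function $\operatorname{Re}W$ solves (11).

Let $x_j$ be the distinct atoms of $\nu$, and put $p(z)=\prod_j(z-x_j)$. Suppose $\chi$ is a complex Lipschitz function, real at the atoms, for which
$$g=\frac{f\chi_{\bar z}+f_{\bar z}(\chi-\bar\chi)}{p}$$
is bounded on $U$. We claim that
$$\Big|\int\chi f\,d\nu\Big|\le C\eta\,\big(\|\chi\|_{L^\infty(U)}+\|g\|_{L^1(U)}\big). \tag{13}$$

Put $\tilde V=V\bar p/p$, whose modulus does not depend on the atoms. We solve
$$Z_{\bar z}=\tilde V\overline Z+g\quad\text{on }U. \tag{14}$$
The Cauchy transform $\mathcal C$ on $U$, which is convolution with $1/(\pi z)$, is a right inverse of $\partial/\partial\bar z$. By Young's inequality it maps $L^1(U)$ to $L^{4/3}(U)$, and $L^{4/3}(U)$ to $L^2(U)$. Set $Z_0=\mathcal Cg$ and $Z_1=\mathcal C(\tilde V\overline{Z_0})$.

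Let $\mathcal S$ be Hörmander's right inverse, with $\tau$ fixed so large that $\|\mathcal S\|\,\|V\|_{L^\infty(U)}\le1/2$. The contraction principle gives a solution of
$$Z_2=\mathcal S\big(\tilde V\overline{Z_2}+\tilde V\overline{Z_1}\big)$$
with $\|Z_2\|_{L^2}\le C\|Z_1\|_{L^2}$. Then $Z=Z_0+Z_1+Z_2$ solves (14), and $\|Z\|_{L^1}\le C\|g\|_{L^1}$.

Because $g$ is bounded, $Z\in L^2$. Equation (14) and elliptic regularity give first $Z\in W^{1,2}_{\rm loc}\subset L^4_{\rm loc}$, and then $Z\in W^{1,4}_{\rm loc}$. So $Z$ is continuous.

Now set $W=\chi f-pZ$. Equation (14) gives $W_{\bar z}=V\overline W$, and $W(x_j)=\chi(x_j)f(x_j)$ is real. Applying (12) to $\operatorname{Re}W$ proves (13).

**Step 3: the choice of $\chi$.** Let $\varphi$ be a real function on the plane with $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$. Let $d(z)$ be the distance from $z$ to the nearest atom. At most $m$ atoms lie at distance less than $\Delta$ from $z$, so
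$$|p(z)|\ge c\,d(z)^m\qquad(z\in U).$$

*Case $m\ge3$.* For $0<\delta\le1$, define
$$\Theta(s)=\int_0^s\mathbf 1\{|u-\varphi(x_j)|>\delta\text{ for all }j\}\,du,\qquad\chi=\Theta\circ\varphi.$$
The function $\chi$ is real, bounded by 1 and 1-Lipschitz. It differs from $\varphi$ by at most $2N\delta$, and it is constant on each disc of radius $\delta$ about an atom. So $g$ is bounded, and
$$\|g\|_{L^1}\le C\int_{U\cap\{d\ge\delta\}}d(z)^{-m}\le C\delta^{2-m}.$$
By (13),
$$\Big|\int\varphi f\,d\nu\Big|\le C\big(\delta+\eta\,\delta^{2-m}\big).$$
Note that $\eta\le C$. Taking $\delta=\min(1,\eta^{1/(m-1)})$, or letting $\delta\to0$ if $\eta=0$, bounds the right side by $C\eta^{1/(m-1)}$.

*Case $m=2$.* The atoms split into singletons and pairs, with different groups at distance at least $\Delta$. For each group $I$, let $\ell_I$ be the complex polynomial of degree $|I|-1$ that agrees with $\varphi$ on $I$. Its slope has modulus at most 1. Let $\vartheta_I$ be a cutoff with Lipschitz constant $4/\Delta$, equal to 1 within $\Delta/4$ of $I$ and to 0 beyond distance $\Delta/2$.

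Put $\chi=\sum_I\vartheta_I\ell_I$. This function is uniformly bounded and Lipschitz on $U$, equals $\varphi$ at the atoms, and is holomorphic where $d<\Delta/4$. Hence $|\chi_{\bar z}|+|\chi-\bar\chi|\le Cd$. Since the zeros of $p$ are simple, $g$ is bounded. Moreover $|g|\le C/d$, so $\|g\|_{L^1}\le C$. By (13), $|\int\varphi f\,d\nu|\le C\eta$.

In both cases, $\|f\nu\|_{BL}\le C\eta^{1/(m-1)}$. Since $1/f$ is bounded and Lipschitz on $\{|z|\le\sigma_0\}$, we also have $\|\nu\|_{BL}\le C\|f\nu\|_{BL}$. This completes the proof. ∎
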